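# A timetree and one randomly transferred gene identify speciation and extinction rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The timetree of a group of living species does not determine its past rates of speciation and extinction (Louca and Pennell, 2020). Legried and Terhorst (2023) restored identifiability by taking the rates to be piecewise polynomial and the sampling probability to be known.

We show that both assumptions can be dropped if one also observes the unrooted, undated tree of a single gene that undergoes horizontal transfer, with donors drawn uniformly from the species alive at the time. If the speciation and transfer rates are positive, the joint law of the two trees determines the sampling probability and arbitrary bounded, time-varying rates of speciation, extinction and transfer. We then construct estimators from one error-free pair of trees with $N$ tips, on a fixed time interval during which the clade is large. Suppose the rates have Hölder smoothness $\beta\ge1$, and speciation, transfer and sampling are bounded away from zero. Then the pointwise error is of order $N^{-\beta/(2\beta+5)}$ for extinction and $N^{-(\beta+1)/(2\beta+5)}$ for speciation. Both rates are minimax optimal up to logarithmic factors, even among estimators that are given the dates of the gene tree.

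## 1 Introduction

Phylogenetic birth-death (BD) models are fitted in order to learn how quickly species arose and died out, and how many existed in the past. Timetrees of living species cannot answer these questions on their own. Stadler (2009) showed that constant rates are confounded with the sampling probability. Louca and Pennell (2020) showed that when the rates vary in time, infinitely many "congruent" histories give the timetree the same distribution.

One response is to restrict the rates (Morlon et al., 2022). Legried and Terhorst (2022, 2023) proved identifiability for piecewise constant and then for piecewise polynomial rates, when the sampling probability is known. They also observed that very different spline histories can have nearly the same likelihood, and they left open when estimation is possible.

A second response is to look for more data. Truman et al. (2025) proved identifiability when fossils are sampled through time. For data from living species, the closest result to ours is that of Dieselhorst and Stadler (2026). They show that positive, continuously differentiable rates and the sampling probability are identified by the numbers of hidden speciation events on the branches of the timetree. They also show that sequences carry this information under two models in which mutations come in bursts at speciation. Neither paper gives an estimator with a rate of convergence.

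In this paper we use a different source of information: the disagreement between a gene tree and the species tree. We adopt the usual model of random horizontal transfer (Linz et al., 2007; Roch and Snir, 2013; Steel et al., 2013). Identifiability results for this model concern a fixed species tree and its transfer rate (Kubatko et al., 2026; Olds and Sullivant, 2026). The idea that transferred genes also carry traces of extinct species is not ours. It was developed by Szöllősi et al. (2013), and pursued through simulation by Tricou et al. (2022). We know of no previous proof that these traces determine a diversification history.

Our main result (Theorem 1) is that they do, and that the topology of one gene is enough. The speciation and extinction rates are identified wherever the transfer rate is positive. None of the three rates has to be smooth or to belong to a parametric family, and the sampling probability may be unknown. The proof rests on an explicit formula for past diversity. We turn this formula into estimators that use a single large pair of trees (Theorem 2), and we show that their exponents over Hölder classes cannot be improved (Theorem 3). Throughout, the trees are observed without error and transfer is the only cause of their disagreement.

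## 2 Background

Time is measured as age, so the present is $t=0$. A model is a quadruple $\mathcal M=(\lambda,\mu,\gamma,\rho)$. Every species carries one copy of a gene. A species alive at age $t$

- splits in two at rate $\lambda(t)$, and both daughters inherit its copy;
- dies at rate $\mu(t)$;
- receives a transfer at rate $\gamma(t)$. A donor is chosen uniformly from the other species then alive, and a duplicate of the donor's copy overwrites the recipient's. If there is no other species, nothing happens.

Each species alive at the present is sampled independently with probability $\rho$. Let $Z(t)$ be the number of species alive at age $t$, and let $N$ be the number of sampled species, or *tips*. The tips are labelled at random.

The data are $(S,G)$. Here $S$ is the timetree of the tips, and $G$ is the unrooted, leaf-labelled topology of the genealogy of their gene copies. Transfers, extinct species and unsampled species are not observed.

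Put $r=\lambda-\mu$ and

$$m(t)=\rho\, e^{\int_0^t r},\qquad A(t)=\int_0^t\lambda m,\qquad \Gamma(t)=\int_0^t\gamma,\qquad K(t)=\int_0^t\gamma m. \tag{1}$$

The number of sampled descendants of a species alive at age $t$ has mean $m(t)$. It is nonzero with probability $m(t)/(1+A(t))$, and in that case it is geometric on $\{1,2,\dots\}$ with mean $1+A(t)$. This is the formula of Kendall (1948) after binomial thinning.

The law of $S$, given $N\ge1$, depends only on the pulled speciation rate $A'/(1+A)$ (Louca and Pennell, 2020). The timetree therefore sees only the product $\lambda m$. What is missing is $m$, because

$$\lambda=A'/m,\qquad \mu=\lambda-m'/m,\qquad \rho=m(0). \tag{2}$$

For identifiability we use the customary setting. The process starts from one species at a fixed age $\tau_o$ and is conditioned on $N\ge1$.

**Definition 1.** Let $\mathcal I$ be the class of models in which $\lambda,\mu,\gamma:[0,\tau_o]\to[0,\infty)$ are bounded and measurable, $\lambda>0$ almost everywhere, and $\rho\in(0,1]$.

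For estimation the clade must be large. We fix an age $T$ and suppose that $n$ species, the *founders*, are alive at that age. Their species tree and gene tree, which we call the *prehistory*, may be any binary trees with nodes older than $T$. Neither $n$ nor the prehistory is known. This covers the process started from one species, after conditioning on its history before age $T$. We do not condition on $N$.

**Definition 2.** Fix $B\ge2$. Let $\mathcal B$ be the class of models on $[0,T]$ with measurable rates in $[0,B]$ and $\rho\ge1/B$. Let $\mathcal B_+\subset\mathcal B$ consist of those with $\lambda,\gamma\ge1/B$. For $\beta\ge1$, let $\mathcal H_\beta\subset\mathcal B_+$ consist of those in which each of $\lambda,\mu,\gamma$ has $\ell=\lceil\beta\rceil-1$ derivatives bounded by $B$, and its $\ell$th derivative is $(\beta-\ell)$-Hölder with constant $B$.

The notation $O_P$ refers to $n\to\infty$. It is uniform over the stated class of models, the prehistory, and the choice of a point $t\in[0,T]$. On $\mathcal B$, both $N$ and $Z(t)$ are sums of $n$ i.i.d. variables with bounded variance. Hence, with $\bar N=n\,m(T)$,

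$$N=\bar N\,\big(1+O_P(n^{-1/2})\big),\qquad Z(t)=\frac{N}{m(t)}\big(1+O_P(n^{-1/2})\big). \tag{3}$$

In particular, $N$ and $n$ are of the same order.

## 3 Results

Our first result says that a transferred gene separates congruent models.

**Theorem 1** (Identifiability from one gene tree)**.** Suppose that $\mathcal M_1,\mathcal M_2\in\mathcal I$ give $(S,G)$ the same law. Then $\gamma^{(1)}=\gamma^{(2)}$ almost everywhere, and

$$\lambda^{(1)}=\lambda^{(2)},\qquad\mu^{(1)}=\mu^{(2)}\qquad\text{almost everywhere on }\{\gamma^{(1)}>0\}.$$

If $\gamma^{(1)}>0$ almost everywhere, then also $\rho^{(1)}=\rho^{(2)}$, so the two models are equal.

The mechanism can be described with pairs of tips. For tips $i\neq j$, let $\tau_{ij}$ be their divergence time in $S$, and let $s_{ij}$ be the size of the smallest clade of $S$ containing both. Each edge of $G$ divides the tips into two sides. Let $g_{ij}$ be the size of the smallest side containing both $i$ and $j$, or $N$ if there is none. Call the pair *close* if $g_{ij}\le(\log N)^2$.

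Consider the pairs with $\tau_{ij}$ near $t$ in a large clade. Let $\pi(t)$ be the limiting fraction of them that are close, and let $\kappa(t)$ be the limiting average of $g_{ij}-s_{ij}$ over the close ones. Proposition 1 below shows that

$$\pi(t)=e^{-2\Gamma(t)},\qquad \kappa(t)=2K(t).$$

The first identity holds because, with few exceptions, a pair is close exactly when neither lineage has received a transfer since they diverged. The second holds because those two lineages have still been *donating* at rate $\gamma$, and a copy donated at age $u$ leaves $m(u)$ sampled descendants on average. The unknown transfer rate cancels from the ratio of derivatives:

$$\frac1{m(t)}=-\frac{(\log\pi)'(t)}{\kappa'(t)}. \tag{4}$$

By (3), the left side is the past diversity $Z(t)/N$. By (2), it determines the rates. The next theorem says how accurately this can be done.

**Theorem 2** (Estimation from one pair of trees)**.**

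(a) Let $\beta\ge1$. There are estimators, computed from $(S,G)$ and the constants $\beta,B,T$, such that uniformly over $\mathcal H_\beta$,

$$|\hat\mu(t)-\mu(t)|=O_P\big(n^{-\beta/(2\beta+5)}\big),$$

$$|\hat\lambda(t)-\lambda(t)|+\Big|\frac{\hat Z(t)}{Z(t)}-1\Big|+|\hat\rho-\rho|=O_P\big(n^{-(\beta+1)/(2\beta+5)}\big).$$

(b) Consider the models in $\mathcal B_+$ whose rates $\lambda$ and $\mu$ are piecewise polynomials of degree at most $d$ with fixed, known breakpoints. The transfer rate is not further restricted. Uniformly over this class, $\lambda(t)$, $\mu(t)$ and $\rho$ can be estimated from $(S,G)$ with error $O_P(n^{-1/2})$.

The exponents for $\lambda$ and $\mu$ in part (a) are the best possible, and dating the gene tree would not improve them.

**Theorem 3** (Lower bounds)**.** Let $\beta\ge1$ and $t_0\in(0,T)$. There is $c>0$ such that

$$\liminf_{\nu\to\infty}\ \inf_{\hat\mu}\ \sup\ \mathbf P\Big(|\hat\mu-\mu(t_0)|\ge c\,(\nu\log\nu)^{-\beta/(2\beta+5)}\Big)>0 .$$

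The supremum is over $\mathcal M\in\mathcal H_\beta$, founder numbers $\nu\le n\le4\nu$, and prehistories. The infimum is over all estimators based on $S$ and the rooted, dated gene tree. The same statement holds for $\lambda(t_0)$ with the exponent $(\beta+1)/(2\beta+5)$.

## 4 Discussion

Non-identifiability from the timetree is often taken to limit every method based on sequences from living species. That inference assumes that all of the sequences evolved along the timetree. A transferred gene does not, and Theorem 1 shows that its departures contain the information that the timetree lacks. The species process here is exactly the one studied by Louca and Pennell.

This bears on a question of Legried and Terhorst (2023) about identifiability from character data. Take any substitution model under which infinitely long alignments determine $S$ and $G$. Then the law of those alignments determines every model in $\mathcal I$ with $\gamma>0$. A clock is needed to date $S$, but none is needed for the gene.

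The restriction to $\{\gamma>0\}$ in Theorem 1 cannot be removed. Suppose $\gamma=0$ on $[t_1,t_2]$ and $\mu$ is bounded away from zero there. Replace $(\lambda,m)$ by $(\lambda z,m/z)$, where $z$ equals $1$ outside $(t_1,t_2)$ and is close to $1$ in $C^1$. The death rate given by (2) stays nonnegative. Apply the facts quoted in Section 2 to this interval with complete sampling. They show that the forest joining the species alive at $t_1$ to those alive at $t_2$ keeps its law. The gene follows that forest, so $(S,G)$ keeps its law too.

Theorem 3 shows that extinction remains hard to estimate. For $\beta=2$, the optimal exponent is $2/9$ for $\mu$ and $1/3$ for $\lambda$, compared with $2/5$ for a probability density. The reason is that (4) takes one derivative of an observable curve and (2) takes another. The logarithm in the lower bound resembles the one found in interval censoring (Groeneboom and Wellner, 1992). We have not closed this logarithmic gap.

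The strongest modelling assumption is that donors are uniform. Transfer that favours close relatives, incomplete lineage sorting, and errors in the gene tree would all alter $\pi$ and $\kappa$, and our theorems do not cover them. We have also made no attempt to optimize constants. It would be useful to know which of these effects can be separated from extinction when many genes are available.

## 5 Proofs

Section 5.1 establishes the limits behind (4). Sections 5.2, 5.3 and 5.4 prove Theorems 1, 2 and 3. The letters $c,C$ denote positive constants that depend only on $B$, $T$ and the other quantities fixed in the statement being proved. We take $n$ to be large.

### 5.1 Pair statistics

Let $\varphi$ be a bounded measurable function on $[0,T]$, extended by zero. Define

$$X_1(\varphi)=\frac1N\sum_{i<j}\varphi(\tau_{ij}),\qquad X_2(\varphi)=\frac1N\sum_{\substack{i<j\\ \text{close}}}\varphi(\tau_{ij}),\qquad X_3(\varphi)=\frac1N\sum_{\substack{i<j\\ \text{close}}}\varphi(\tau_{ij})(g_{ij}-s_{ij}),$$

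with $X_k=0$ if $N<2$. Put

$$f_1=\lambda m,\qquad f_2=e^{-2\Gamma}f_1,\qquad f_3=2Kf_2. \tag{5}$$

**Proposition 1.** For each model in $\mathcal B$, each $n$ and each prehistory, there is an event $\Omega\subset\{\bar N/2\le N\le2\bar N\}$ with the following properties. First, $\mathbf P(\Omega)\to1$ uniformly as $n\to\infty$. Second, for all $\varphi$ and $k=1,2,3$,

$$\mathbf E\Big[\Big(X_k(\varphi)-\int\varphi f_k\Big)^2;\Omega\Big]\le C\big(n^{-1}\|\varphi\|_2^2+n^{-7/4}\|\varphi\|_\infty^2\big).$$

We compare the $X_k$ with sums that use unobserved information. Call a pair *vertical* if $\tau_{ij}\le T$ and no transfer is received on the path joining $i$ to $j$ in $S$. The gene lineages of a vertical pair meet at the speciation event that separates $i$ from $j$. Let $c_{ij}$ be the size of the smallest clade containing $i$ and $j$ in the *rooted* gene tree. Set $Y_1=NX_1$ and

$$Y_2=\sum_{\text{vertical}}\varphi(\tau_{ij}),\qquad Y^{s}=\sum_{\text{vertical}}\varphi(\tau_{ij})s_{ij},\qquad Y^{c}=\sum_{\text{vertical}}\varphi(\tau_{ij})c_{ij},\qquad Y_3=Y^c-Y^s .$$

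The *species family* of a founder consists of its descendant species. Its *gene family* consists of the descendants of its gene copy.

Follow one line of descent from each founder, choosing a daughter at each split. These lines survive independently, each with probability at least $e^{-BT}$. So, with $c_0=e^{-BT}/2$,

$$\mathbf P\Big(\min_{t\le T}Z(t)<c_0n\Big)\le e^{-cn}. \tag{6}$$

**Lemma 1.** For $k=1,2,3$, we have $\mathbf E\big(Y_k-\bar N\int\varphi f_k\big)^2\le C\big(n\|\varphi\|_2^2+\|\varphi\|_\infty^2\big)$.

*Proof. Step 1: species families.* Mark each species at rate $\gamma$, the marks being the transfers it receives. A mark that falls when $Z=1$ has no effect, and it cannot lie on the path between two tips. The marked species families are i.i.d., and $Y_1,Y_2,Y^s$ are sums over them.

For a species alive at age $t$, let $U$ be its number of sampled descendants. Let $V$ be the number of these that are reached along unmarked lines. Then $\mathbf EU=m(t)$ and $\mathbf EV=v(t):=m(t)e^{-\Gamma(t)}$. Conditioning on the first event shows that $q=\mathbf E[UV]$ satisfies

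$$q'=(r-\gamma)q+2\lambda mv,\qquad q(0)=\rho .$$

Since $v'=(r-\gamma)v$, we get $q=v(1+2A)$.

Consider a speciation at age $t$ whose daughters have counts $(U_1,V_1)$ and $(U_2,V_2)$. Its contributions to $Y_1,Y_2,Y^s$ are $\varphi(t)$ times $U_1U_2$, $V_1V_2$ and $V_1V_2(U_1+U_2)$. These products have means $m^2$, $v^2$ and $2qv$. Speciations have mean density $\lambda\bar N/m$ in time. Therefore

$$\mathbf EY_1=\bar N\!\int\!\varphi f_1,\qquad \mathbf EY_2=\bar N\!\int\!\varphi f_2,\qquad \mathbf EY^s=\bar N\!\int\!\varphi f_2\,(2+4A). \tag{7}$$

*Step 2: ideal gene families.* Record a gene family as a dated tree with its sampled tips indicated. Label each node as a speciation or a donation, and distinguish the recipient's branch at each donation. For a gene copy, now let $U$ count its sampled descendants, and let $V$ count those reached without entering a recipient's branch. Then $Y^c=\sum_{x=1}^nF_x$, where $F_x$ is the sum of $\varphi(t)V_1V_2(U_1+U_2)$ over the speciation nodes in the gene family of founder $x$.

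An *ideal* family is a branching process in which each copy independently speciates at rate $\lambda$, donates at rate $\gamma$, and dies at rate $\mu+\gamma$. Its survivors are sampled with probability $\rho$. In an ideal family we again have $\mathbf EU=m$ and $\mathbf EV=v$. Donations add a term to the equation for $q=\mathbf E[UV]$:

$$q'=(r-\gamma)q+(2\lambda+\gamma)mv,\qquad\text{so}\qquad q=v(1+2A+K).$$

The mean of $F$ for an ideal family is thus

$$\bar F=m(T)\int\varphi f_2\,(2+4A+2K). \tag{8}$$

By (7) and (8), $n\bar F-\mathbf EY^s=\bar N\int\varphi f_3$.

*Step 3: coupling.* We couple the gene families of founders 1 and 2 with two independent ideal families, as in propagation of chaos (Sznitman, 1991). Call the copies in the two true families *tagged*, and suppose there are currently $j$ of them.

Each tagged copy donates to an untagged species at rate $\gamma(Z-j)/(Z-1)$. It is overwritten by an untagged donor at the same rate. Let these events, as well as speciation, extinction and sampling, occur together in the true and ideal systems.

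The remaining events are extra ideal donations and deaths, and true transfers between tagged copies. Their total rate is $3\gamma j(j-1)/(Z-1)$. The coupling breaks at the first such event, or when $Z<c_0n$. After that the two systems run independently.

Running forward in time, define three processes:

- $W$ is $2$ plus the number of instants so far at which a tagged or ideal copy has speciated or donated;
- $H$ is the sum of $\varphi^2$ over those instants;
- $J$ indicates that one of the remaining events has broken the coupling.

The process $W$ increases by one at rate at most $4BW$, so all of its moments are bounded. The process $J$ jumps at rate at most $CW^2/n$. For each integer $p\ge0$, with a dot denoting the forward time derivative,

$$\begin{aligned}
(\mathbf EW^pH)^{\cdot}&\le C_p\big(\mathbf EW^pH+\varphi^2\,\mathbf EW^{p+1}\big),\\
(\mathbf EW^pJ)^{\cdot}&\le C_p\big(\mathbf EW^pJ+n^{-1}\mathbf EW^{p+2}\big),\\
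(\mathbf EW^pHJ)^{\cdot}&\le C_p\big(\mathbf EW^pHJ+\varphi^2\,\mathbf EW^{p+1}J+n^{-1}\mathbf EW^{p+2}(H+\varphi^2)\big).
\end{aligned}$$

Apply Gronwall's inequality to each line in turn. At the present,

$$\mathbf EW^pH\le C_p\|\varphi\|_2^2,\qquad \mathbf EW^pJ\le C_p/n,\qquad \mathbf EW^pHJ\le C_p\|\varphi\|_2^2/n. \tag{9}$$

Each of the four families has at most $W$ nodes and at most $W$ tips, so $F^2\le W^7H$ by Cauchy–Schwarz. Also $\bar F^2\le C\|\varphi\|_2^2$. Hence $\mathbf E(F_1-\bar F)^2\le C\|\varphi\|_2^2$.

The product $(F_1-\bar F)(F_2-\bar F)$ has mean zero in the ideal system. The true and ideal products agree unless the coupling breaks. By (6), (9) and $H\le W\|\varphi\|_\infty^2$,

$$\big|\mathbf E(F_1-\bar F)(F_2-\bar F)\big|\le C\,\mathbf E\big[W^7H+\bar F^2;\text{ broken}\big]\le C\big(n^{-1}\|\varphi\|_2^2+e^{-cn}\|\varphi\|_\infty^2\big).$$

The $F_x$ are exchangeable, so $\mathbf E(Y^c-n\bar F)^2\le C(n\|\varphi\|_2^2+\|\varphi\|_\infty^2)$.

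Finally, the bound $F^2\le W^7H$ and the first estimate in (9) apply equally to the contribution of one species family. Thus $Y_1,Y_2,Y^s$ have variance at most $Cn\|\varphi\|_2^2$. With (7) and (8), this proves the lemma. □

**Lemma 2.** There is an event $\Omega\subset\{\bar N/2\le N\le2\bar N\}$, with probability tending to one uniformly, on which $|NX_k(\varphi)-Y_k|\le C(\log n)^8\|\varphi\|_\infty$ for all $\varphi$ and $k$.

*Proof.* Write $L=(\log N)^2$ and $k_0=\lceil(\log n)^4\rceil$. We first show that the following hold with probability tending to one.

1. $\bar N/2\le N\le2\bar N$ and $\min Z\ge c_0n$.
2. No species family or gene family ever has more than $w_0=C\log n$ members.
3. Every clade of the prehistoric gene tree with more than $k_0$ founders has more than $L$ sampled descendants.

The first statement follows from (3) and (6). For the second, each family is dominated by a Yule process of rate $2B$, whose size at time $T$ has a geometric tail.

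For the third, call a founder *fertile* if its gene family contains a tip. When the first two statements hold, there are at least $cn/\log n$ fertile founders. By symmetry, given their number, they form a uniformly random set. If that number is at least $cn/\log n$, the count of fertile founders in a fixed clade of more than $k_0$ founders is hypergeometric with mean at least $c(\log n)^3$. It falls below half its mean with probability at most $e^{-c(\log n)^3}$ (Hoeffding, 1963). A union bound over fewer than $2n$ clades gives the third statement.

Call two founders *neighbours* if they are equal, or if they lie in a common prehistoric gene clade of at most $k_0$ founders. Each founder has at most $k_0$ neighbours. Call a pair of tips *false* if $\tau_{ij}\le T$, the pair is not vertical, and its gene copies descend from neighbouring founders. By statement 3, a pair with $\tau_{ij}\le T$ that is neither vertical nor false has $c_{ij}>L$. By statement 2, a vertical pair has $c_{ij}\le w_0\le L$.

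To count false pairs, condition on the species history, the sample, and the times and recipients of all transfers. The donors are then independent and uniform. Take a non-vertical pair with $\tau_{ij}\le T$. Let the youngest transfer on its path occur at age $t$, say on the lineage of $i$. Condition also on the donors of all older transfers.

This fixes the founder of every copy alive just before the transfer. It fixes the founder of $j$'s copy, because the lineage of $j$ receives nothing later. The copy of $i$ descends from the donor, which is still uniform among $Z(t)-1$ species. So the probability that the pair is false and statements 1 and 2 hold is at most $k_0w_0/(c_0n-1)$.

The expected number of pairs with $\tau_{ij}\le T$ is $\bar NA(T)\le Cn$. By Markov's inequality, there are at most $(\log n)^6$ false pairs with probability tending to one. Let $\Omega$ be the event that this bound and statements 1–3 hold.

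It remains to account for the unknown root. Always $g_{ij}\le c_{ij}$. If $g_{ij}\le L$ and $g_{ij}<c_{ij}$, then $i$ and $j$ lie outside a rooted clade with at least $N-L>N/2$ tips. Such clades are nested, so at most $L^2$ pairs are of this kind.

Apart from these pairs and the false ones, a pair with $\tau_{ij}\le T$ is close if and only if it is vertical, and then $g_{ij}=c_{ij}$. Each exceptional pair contributes at most $L\|\varphi\|_\infty$ in absolute value to either sum, since $s_{ij}\le w_0\le L$. The lemma follows. □

*Proof of Proposition 1.* On $\Omega$, write

$$X_k(\varphi)-\int\varphi f_k=\frac{NX_k(\varphi)-Y_k}{N}+\frac{Y_k-\bar N\int\varphi f_k}{N}+\frac{\bar N-N}{N}\int\varphi f_k .$$

Bound the three terms using Lemma 2, Lemma 1 and $\operatorname{Var}N\le Cn$. □

### 5.2 Identifiability

Theorem 1 concerns a process started from one species, whose trees need not be large. We reweight the law of the data so that they become large.

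*Proof of Theorem 1.* By Kendall's formula, the expected number of lineages of $S$ at age $t$, given $N\ge1$, is $(1+A(\tau_o))/(1+A(t))$. Since $A(0)=0$, the two models have the same function $A$. It is strictly increasing.

Let $0<\varepsilon<\varepsilon_*:=1/A(\tau_o)$. By the same formula, the expectation of $(1+\varepsilon)^N$ for a process started from one species at age $t$ is

$$u(t)=1+\frac{\varepsilon m(t)}{1-\varepsilon A(t)} .$$

Let $\mathbf P^\varepsilon$ have density $(1+\varepsilon)^N/u(\tau_o)$ with respect to the unconditioned process. For the species process, this is the Doob transform by the martingale $u(t)^{Z(t)}$. It multiplies the birth rate by $u$ and the death rate by $1/u$. The density does not involve the transfers, so their conditional law is unchanged. Thus $\mathbf P^\varepsilon$ is the law of the model

$$\mathcal M^\varepsilon=\Big(\lambda u,\ \frac\mu u,\ \gamma,\ \frac{(1+\varepsilon)\rho}{1+\varepsilon\rho}\Big).$$

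Its mean function $m_\varepsilon=(1+\varepsilon)\,\partial_\varepsilon\log u$ satisfies

$$\frac{1+\varepsilon}{m_\varepsilon}=(1-\varepsilon A)\Big(\frac{1-\varepsilon A}{m}+\varepsilon\Big). \tag{10}$$

Fix $T<\tau_o$ and let $\varepsilon\uparrow\varepsilon_*$. On $[0,T]$ we have $1-\varepsilon_*A>0$, so $u$ converges uniformly there, and the models $\mathcal M^\varepsilon$ lie in a single class $\mathcal B$. On the other hand, $u(\tau_o)\to\infty$. For every $j$ it follows that

$$\mathbf P^\varepsilon(Z(T)\le j)\le u(T)^j/u(\tau_o)\to0,\qquad \mathbf P^\varepsilon(N=0)\le1/u(\tau_o)\to0 .$$

Apply Proposition 1 conditionally on the history before age $T$. It shows that $X_k(\varphi)\to\int\varphi f_k^*$ in $\mathbf P^\varepsilon$-probability, where $f_k^*$ is given by (5) for the limiting model $\mathcal M^{\varepsilon_*}$ on $[0,T]$.

The weight $(1+\varepsilon)^N$ is a function of the data. Therefore the law of $(S,G)$ under $\mathbf P^\varepsilon(\,\cdot\mid N\ge1)$ is the same for $\mathcal M_1$ and $\mathcal M_2$. The limits must agree for every $\varphi$, so the two models have the same $f_1^*,f_2^*,f_3^*$ almost everywhere.

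Since $f_1^*>0$ almost everywhere, (5) shows that they have the same $\Gamma$ and the same $\int_0^t\gamma m_{\varepsilon_*}$. Hence they have the same $\gamma$, and the same $m_{\varepsilon_*}$ almost everywhere on $\{\gamma>0\}\cap[0,T]$. By (10) they have the same $m$ there. Now let $T\uparrow\tau_o$.

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. So (2) gives the claims about $\lambda$ and $\mu$. If $\gamma>0$ almost everywhere, then $m^{(1)}=m^{(2)}$ everywhere by continuity, and $\rho^{(1)}=\rho^{(2)}$. □

### 5.3 Upper bounds

We state the tuning parameters in terms of $n$, but only its order matters. The actual estimators use the largest power of two not exceeding $N$. On $\Omega$ this takes at most three values, all of order $n$, so a union bound covers the substitution.

**Lemma 3.** There are step functions $\hat\Gamma,\hat K$, computed from $(S,G)$, such that for all models in $\mathcal B_+$ and all bounded measurable $\psi$,

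$$\mathbf E\Big[\Big|\int\psi(\hat\Gamma-\Gamma)\Big|+\Big|\int\psi(\hat K-K)\Big|;\Omega\Big]\le C\big(n^{-1/2}\|\psi\|_2+n^{-7/8}\|\psi\|_\infty\big).$$

*Proof.* Divide $[0,T]$ into bins $I_l$ of equal width $w\asymp n^{-1/2}$. Let $x_l\in\mathbb R^3$ have coordinates $X_k(\mathbf 1_{I_l})/w$, and let $\bar x_l$ have coordinates $w^{-1}\int_{I_l}f_k$. Proposition 1 gives $\mathbf E[|x_l-\bar x_l|^2;\Omega]\le Cn^{-1/2}$.

The vectors $\bar x_l$ lie in a compact subset of $(0,\infty)^2\times\mathbb R$ that depends only on $B$ and $T$. Choose a smooth map $\Phi:\mathbb R^3\to\mathbb R^2$, with bounded first and second derivatives, that satisfies

$$\Phi(y_1,y_2,y_3)=\Big(-\tfrac12\log\frac{y_2}{y_1},\ \frac{y_3}{2y_2}\Big)$$

on that set. Define $(\hat\Gamma,\hat K)=\Phi(x_l)$ on $I_l$, and expand:

$$\Phi(x_l)=\Phi(\bar x_l)+\Phi'(\bar x_l)(x_l-\bar x_l)+O(|x_l-\bar x_l|^2).$$

At $\bar x_l$, the ratios $y_2/y_1$ and $y_3/(2y_2)$ are weighted averages of $e^{-2\Gamma}$ and $K$ over $I_l$. So $\Phi(\bar x_l)$ is within $Cw$ of $(\Gamma,K)$ on that bin. After integration against $\psi$, this bias and the quadratic remainder contribute at most $Cn^{-1/2}\|\psi\|_1\le Cn^{-1/2}\|\psi\|_2$ to the expectation.

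In each coordinate, the linear terms sum to $\sum_k\big(X_k(\psi_k)-\int\psi_kf_k\big)$. Here $\psi_k$ is the bin average of $\psi$ times a bounded deterministic factor. Its $L^2$ and $L^\infty$ norms are at most $C$ times those of $\psi$, so Proposition 1 completes the proof. □

We now solve the equation $dK=m\,d\Gamma$ for $m$. Given an interval $I\subset[0,T]$, let $x$ be the affine coordinate mapping $I$ onto $[0,1]$, and put $\omega=x(1-x)$. For smooth $\psi$ vanishing at the ends of $I$, we define $\int_I\psi\,d\hat\Gamma=-\int_I\psi'\hat\Gamma$, and likewise for $\hat K$.

*Proof of Theorem 2(a).* Let $h\asymp n^{-1/(2\beta+5)}$, and let $I\ni t$ have length $h$. With $\mathbf p=(1,x,\dots,x^{\lceil\beta\rceil})^{\mathsf T}$, set

$$\mathbf M=\frac1h\int_I\omega\,\mathbf p\mathbf p^{\mathsf T}d\Gamma,\qquad \mathbf b=\frac1h\int_I\omega\,\mathbf p\,dK .$$

Since $1/B\le\gamma\le B$, the eigenvalues of $\mathbf M$ lie in $[c,C]$.

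By (1), $m$ has bounded Hölder norm of order $\beta+1$. Its Taylor polynomial $\mathbf a^{\mathsf T}\mathbf p$ has $|\mathbf a|\le C$. On $I$ it approximates $m$ to $O(h^{\beta+1})$, and its derivative approximates $m'$ to $O(h^\beta)$. Hence $\mathbf b=\mathbf M\mathbf a+O(h^{\beta+1})$.

Form $\hat{\mathbf M}$ and $\hat{\mathbf b}$ from $\hat\Gamma$ and $\hat K$. Their errors are integrals of the kind in Lemma 3, with $|\psi|\le Ch^{-2}\mathbf 1_I$. They are therefore

$$O_P\big(n^{-1/2}h^{-3/2}+n^{-7/8}h^{-2}\big)=O_P(h^{\beta+1}).$$

So $\hat{\mathbf M}$ is invertible with probability tending to one, and $\hat{\mathbf a}=\hat{\mathbf M}^{-1}\hat{\mathbf b}=\mathbf a+O_P(h^{\beta+1})$. The polynomial $\hat m=\hat{\mathbf a}^{\mathsf T}\mathbf p$ satisfies

$$\hat m(t)-m(t)=O_P(h^{\beta+1}),\qquad \hat m'(t)-m'(t)=O_P(h^\beta).$$

Next, $f_1$ has bounded Hölder norm of order $\beta$. Take an interval in $[0,T]$ of length $h_1\asymp n^{-1/(2\beta+1)}$ containing $t$. Let $\varphi$ be a kernel on this interval, bounded by $C/h_1$, that reproduces the value at $t$ of every polynomial of degree at most $\lceil\beta\rceil$ (see Tsybakov, 2009). Put $\hat f_1(t)=X_1(\varphi)$. Its bias is $O(h_1^\beta)$, and Proposition 1 gives a total error of $O_P(n^{-\beta/(2\beta+1)})$. For $\beta\ge1$ this is $O_P(h^{\beta+1})$.

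Finally, set

$$\hat\lambda=\hat f_1/\hat m,\qquad \hat\mu=\hat\lambda-\hat m'/\hat m,\qquad \hat Z=N/\hat m,$$

and let $\hat\rho$ be the estimate of $m(0)$. Since $m\ge c$, the result follows from (2) and (3). □

*Proof of Theorem 2(b).* Let $I$ be one of the pieces, and let $\mathbf p=(1,x,\dots,x^{d+1})^{\mathsf T}$. On $I$, the function $P=\log m$ belongs to the compact set $\mathcal P$ of polynomials of degree at most $d+1$ that are bounded by $BT+\log B$. For $Q\in\mathcal P$, put

$$\Psi(Q)=\int_I\omega\,\mathbf p\,(dK-e^Qd\Gamma)=\int_I\omega\,\mathbf p\,(e^P-e^Q)\,\gamma\,dt .$$

Take the inner product with the coefficient vector of $P-Q$. Since $(P-Q)(e^P-e^Q)\ge c(P-Q)^2$, we obtain $|\Psi(Q)|\ge c\|P-Q\|$.

Define $\hat\Psi$ from $\hat\Gamma$ and $\hat K$. Let

$$e(t)=\Big|\int_0^t(\hat\Gamma-\Gamma)\Big|+\Big|\int_0^t(\hat K-K)\Big| .$$

A second integration by parts bounds $\sup_{\mathcal P}|\hat\Psi-\Psi|$ by a constant times the sum of $\int_Ie$ and the values of $e$ at the ends of $I$. By Lemma 3, this is $O_P(n^{-1/2})$. Since $\Psi(P)=0$, a minimizer $\hat P$ of $|\hat\Psi|$ over $\mathcal P$ has $\|\hat P-P\|=O_P(n^{-1/2})$.

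The coefficients of $\lambda$ solve the linear system $\int_I\mathbf p\,\lambda e^P=\int_I\mathbf pf_1$, whose matrix has eigenvalues in $[c,C]$. Replace $P$ by $\hat P$ and the right side by $X_1(\mathbf p\mathbf 1_I)$. This estimates $\lambda$ with error $O_P(n^{-1/2})$. The same rate follows for $\mu=\lambda-P'$ and, using the first piece, for $\rho=e^{P(0)}$. □

### 5.4 Lower bounds

We construct two well-separated models and show that no sequence of tests distinguishes them with both error probabilities tending to zero. We use the standard fact that

$$Q(E)\log\frac1{P(E)}\le \mathrm{KL}(Q\,\|\,P)+\log2 \tag{11}$$

for every event $E$. If the divergence is bounded, then $P(E)\to0$ forces $Q(E)\to0$.

#### 5.4.1 Two hypotheses

Let $\chi$ be smooth and supported on $[-1,1]$, with $\int\chi=0$, $\chi(0)\ne0$ and $\chi'(0)\neq0$. Set

$$h=(\nu\log\nu)^{-1/(2\beta+5)},\qquad\delta=c_1h^{\beta+1},\qquad z_0\equiv1,\qquad z_1(t)=1+\delta\chi\Big(\frac{t-t_0}h\Big).$$

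For $i=0,1$, let

$$\mathcal M_i=\big(z_i,\ z_i+z_i'/z_i,\ z_i,\ 1/2\big).$$

For small $c_1$ and large $\nu$, both models belong to $\mathcal H_\beta$. Their values of $\mu(t_0)$ differ by at least $ch^\beta$, and their values of $\lambda(t_0)$ by at least $ch^{\beta+1}$.

Since $m=1/(2z_i)$, the models share $A$ and $K$. Their functions $\Gamma$ differ by $D(t)=\int_0^t(z_1-1)$, which vanishes outside $[t_0-h,t_0+h]$. Moreover,

$$|D(t)-D(s)|\le C\delta\min(h,|t-s|),\qquad \nu\delta^2h^3\log(1/h)\le C. \tag{12}$$

Let $\Pi_i$ be the law of the process on $[0,T]$ under $\mathcal M_i$ when $n$ is uniform on $\{\nu,\dots,4\nu\}$. Call an event *observable* if it depends only on the dated species and gene forests of the tips on $[0,T]$, and on independent auxiliary randomness.

#### 5.4.2 Reversing time

We first reverse the population process; compare Aldous and Popovic (2005) for the critical case. Define a law $P_i$ as follows. Let $M=Z(0)$ be uniform on $\{2\nu,\dots,3\nu\}$. As age increases, let $Z$ decrease by one at rate $\lambda Z$ and increase by one at rate $\mu Z$. Given a positive path $Z$, generate the genealogy, transfers and sample from their conditional law in the original process. If $Z$ hits zero, define them arbitrarily.

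**Lemma 4.** Uniformly over observable events $E$, we have $P_i(E)\le9\,\Pi_i(E)+o(1)$.

*Proof.* Compare the density of a positive path, run forward from $Z(T)$, with its density run backward from $Z(0)$. The holding-time factors are equal. A forward jump from $j$ to $j'$ has rate $\lambda j$ or $\mu j$, and its reversal has rate $\lambda j'$ or $\mu j'$ respectively. The product of the ratios $j/j'$ telescopes to $Z(T)/Z(0)$.

On paths that stay in $[\nu,4\nu]$, it follows that $dP_i/d\Pi_i\le3Z(0)/Z(T)\le9$. Under $P_i$, the process $Z(t)/z_i(t)-M$ is a martingale with variance $O(\nu)$. By Doob's inequality, the other paths have probability $o(1)$. □

Call a species alive at age $t$ a *carrier* if it holds an ancestral species lineage of the tips, an ancestral gene lineage, or both. In the last case, the two lineages form a *link*. Let $a,b,k$ be the numbers of species lineages, gene lineages and carriers. There are $a+b-k$ links. At age zero, $a=b=k=N$, and $N$ is binomial with parameters $M$ and $1/2$.

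Given the path $Z$, symmetry implies that the carriers are placed uniformly among the living species, independently of older events. So under $P_i$ the carriers and $Z$ form a Markov process in increasing age, with the rates in the middle column below.

| Transition | Rate under $P_i$ | Rate under $Q_i$ |
|---|---|---|
| Two given carriers merge, and $Z$ falls by one | $2z_i/(Z-1)$ | $2/M$ |
| A given gene lineage moves to a given other carrier | $z_i/(Z-1)$ | $1/M$ |
| A given link breaks into two carriers | $z_i(Z-k)/(Z-1)$ | $\sigma_i(t)$ |
| $Z$ falls by one, with no merger | $z_i\big(Z-\frac{k(k-1)}{Z-1}\big)$ | unchanged |
| $Z$ rises by one | $(z_i+z_i'/z_i)Z$ | unchanged |

Lineages of the same kind coalesce when they arrive in the same carrier. The last column defines a second law $Q_i$, which we now complete.

#### 5.4.3 Making the rates deterministic

Let $\bar a=1/(2+t)$ and $\bar b=1/(2+2t)$. Let $\bar k$ solve

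$$\bar k'=-\bar k^2-(\bar k-\bar a)\bar k+(1-\bar k)(\bar a+\bar b-\bar k),\qquad\bar k(0)=\tfrac12 .$$

The right side is positive at $\bar k=0$ and negative at $\bar k=3/4$, so $0<\bar k<3/4$. Put $\sigma_i=z_i-\bar k$. For large $\nu$, we have $1/5\le\sigma_i\le2$.

Write $x=(a,b,k,Z)/M$ and $\bar x_i=(\bar a,\bar b,\bar k,z_i)$. Let $\zeta$ be the first age at which $\|x-\bar x_i\|_1>1/10$.

The law $Q_i$ has the same initial distribution as $P_i$ and uses the last column of the table until $\zeta$. After $\zeta$, we freeze $Z$ and let the carriers continue with the first three rates. Given $M$, the carriers under $Q_i$ therefore form a Markov process on their own.

**Lemma 5.** If observable events $E_\nu$ satisfy $P_i(E_\nu)\to0$, then $Q_i(E_\nu)\to0$.

*Proof.* We use a fluid approximation in the manner of Kurtz (1970). Under $Q_i$ and before $\zeta$, the drift of $x$ is, up to $O(1/M)$,

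$$\Big(-x_1^2,\quad-2x_2^2,\quad-x_3^2-(x_3-x_1)x_3+\sigma_i(x_1+x_2-x_3),\quad\frac{z_i'}{z_i}x_4+x_3^2\Big(\frac{z_i}{x_4}-1\Big)\Big).$$

This field is uniformly Lipschitz in $x$ on the region concerned. The curve $\bar x_i$ solves the corresponding differential equation, except for a discrepancy $(z_i-1)(\bar a+\bar b-\bar k)$ in the third coordinate. By integration by parts, the integral of this discrepancy up to $t$ is at most $C(|D(t)|+\delta h^2)$ in absolute value.

Let $\xi$ be the sum of $1/M$, the initial error $\|x(0)-\bar x_i(0)\|_1$, and the supremum norm of the martingale part of $x$ up to $\zeta\wedge T$. Jumps have size $O(1/M)$ and total rate $O(M)$, so $\mathbf E\xi^2\le C/\nu$. Gronwall's inequality gives

$$\|x(t)-\bar x_i(t)\|_1\le C\big(\xi+|D(t)|+\delta h^2\big),\qquad t\le\zeta\wedge T. \tag{13}$$

In particular, $Q_i(\zeta\le T)\to0$.

Let $p$ and $q$ be the rates of a transition under $P_i$ and $Q_i$. Before $\zeta$ we have $Z-k\ge M/10$. Thus, in the first three rows of the table, $p/q$ is bounded away from zero and

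$$|p/q-1|\le C\big(\|x-\bar x_i\|_1+1/M\big).$$

The rates $q$ in those rows sum to $O(\nu)$. The divergence of $Q_i$ from $P_i$, for the processes stopped at $\zeta\wedge T$, is therefore

$$\mathbf E_{Q_i}\!\int_0^{\zeta\wedge T}\!\sum\Big(q\log\frac qp-q+p\Big)dt\ \le\ \mathbf E_{Q_i}\!\int_0^{\zeta\wedge T}\!\sum\frac{(q-p)^2}p\,dt\ \le\ C(1+\nu\delta^2h^3),$$

where the last step uses (13). This is bounded by (12). Apply (11) to $E_\nu\cap\{\zeta>T\}$. □

#### 5.4.4 Hiding the times at which links break

For the carriers, $Q_0$ and $Q_1$ differ only in the rate at which links break. The forests do not record when this happens, and that is the source of the slow rate in Theorem 3.

**Lemma 6.** Restricted to observable events, $\mathrm{KL}(Q_0\,\|\,Q_1)\le C$.

*Proof.* Condition on $M$ and $N\le M$, which have the same law under both hypotheses. Name each lineage by its kind and its smallest tip, so there are $2N$ possible names. The *address* of a carrier is the name of its species lineage if it has one, and otherwise the name of its gene lineage.

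Give each ordered pair $(y,y')$ of distinct names two independent Poisson clocks of rate $1/M$. When the first rings, and $y$ and $y'$ are both addresses, their carriers merge. When the second rings, $y$ names a current gene lineage, and $y'$ is the address of another carrier, that lineage moves there. All other rings have no effect. If links also break independently at rate $\sigma_i$, this constructs the carrier process of $Q_i$.

We can generate the same forests without drawing the breaking times. Keep a list of links, each stamped with the last age at which it was known to be intact. At a ring at age $t$, first *test* the listed links that contain $y$ or $y'$; there are at most two. A link with stamp $s$ is found intact with probability

$$p_i(s,t)=\exp\Big(-\int_s^t\sigma_i\Big),$$

and is otherwise deleted. The results determine the carriers of $y$ and $y'$. Carry out the transition, if there is one, and stamp all links in the carriers involved with $t$. By the memoryless property, the forests have the correct law.

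The forests are functions of the clocks and the test results, and the clocks have the same law under both hypotheses. By the chain rule, the divergence is at most the $Q_0$-expected sum of the Bernoulli divergences of the tests. Since $1/5\le\sigma_1\le2$ and $\sigma_1-\sigma_0=D'$, one test contributes at most

$$\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le C\,\frac{(D(t)-D(s))^2}{t-s}.$$

A stamp leads to at most one test, at the next ring involving either name in its link. Each name is involved in rings at rate at most $8N/M\le8$. Given the construction up to the stamp, the age of that test therefore has density at most $16$.

There are $N$ stamps at age zero. Each ring creates at most two more, and rings occur at total rate at most $8M$. The divergence is thus at most

$$C\nu\Big(\int_0^T\frac{D(t)^2}{t}\,dt+\iint_{0<s<t<T}\frac{(D(t)-D(s))^2}{t-s}\,ds\,dt\Big).$$

The first integral is $O(\delta^2h^3)$, because $t_0>0$. The second integrand vanishes unless $s$ or $t$ is within $h$ of $t_0$. By (12), its integral is at most

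$$C\delta^2h\int_0^T\frac{\min(h,u)^2}{u}\,du\le C\delta^2h^3\log(1/h).$$

The second bound in (12) completes the proof. □

*Proof of Theorem 3.* Choose $c$ so that the two values of $\mu(t_0)$ differ by more than $2ch^\beta$. Suppose the stated lower limit is zero. Along a subsequence, choosing the hypothesis nearer to the estimate then gives tests whose errors tend to zero, uniformly in $n\in[\nu,4\nu]$ and in the prehistory.

Average over a uniform $n$, and over prehistories in which the species tree and gene tree are independent Kingman coalescents started at age $T$. The Kingman coalescent is consistent under restriction to subsets. So, given the two forests on $[0,T]$, the older parts of the observed trees have a law that depends on neither $n$ nor the model. They can be generated from auxiliary randomness.

We obtain observable events $E_\nu$ with $\Pi_0(E_\nu)\to0$ and $\Pi_1(E_\nu^c)\to0$. Lemmas 4 and 5 give $Q_0(E_\nu)\to0$ and $Q_1(E_\nu^c)\to0$. Lemma 6 and (11) then give $Q_0(E_\nu^c)\to0$, a contradiction.

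The same two models, with separation of order $h^{\beta+1}$, prove the statement for $\lambda(t_0)$. □
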